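# Multiclass Data Segmentation from Few Labels: A Sharp Threshold and an Eigendecomposition-Free Method That Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segmentation methods that only exchange information between neighboring nodes avoid eigenvector computations, but they must be driven by labeled data. We determine how many labels they need in the sparse stochastic block model with a large number $K$ of classes. Let $d$ be the mean degree and $1-\theta$ the mixing coefficient. We assume $d\theta^2<1<d\theta$, a range in which efficient recovery without labels is conjectured to be impossible. For every large $K$, we prove that the best accuracy of a local method jumps at a critical label fraction $\alpha_K$. Below it the accuracy is polynomially small in $K$, and just above it the accuracy is asymptotically optimal among all algorithms. Moreover,
$$\alpha_K\sim j_0J_1(j_0)\,\frac{\log^2(1/\theta)}{K^{p-1}\log^2K},\qquad p=\frac{\log d}{\log(1/\theta)},$$
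where $J_0,J_1$ are Bessel functions and $j_0$ is the first positive zero of $J_0$. The threshold is attained by an eigendecomposition and projection-free algorithm whose total cost on $n$ nodes is $o(nK)$.

## 1. Motivation

In semi-supervised segmentation, each of the $n$ nodes of a graph belongs to one of $K$ classes. The classes of a fraction $\alpha$ of the nodes are given, and the others have to be inferred. With very large $n$ and $K$ in mind, Faccio, Porcelli, Rinaldi and Stoll [1] proposed to minimize
$$E(U)=\frac12\langle U,L_sU\rangle+\frac1\varepsilon\sum_i u_i^\top(\mathbf 1-u_i)+\frac12\sum_i\omega_i\|u_i-\hat u_i\|^2 \tag{1.1}$$
by a Greedy Frank–Wolfe (GFW) method. Here $L_s$ is the normalized graph Laplacian, the rows $u_i$ of $U$ lie in the unit simplex, and the last term encodes the labels. GFW needs neither eigenvectors nor projections, and each iteration passes information along the edges.

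The guarantees in [1] concern binary and stationary solutions. They do not say whether the computed classes are correct, and most of the network experiments there, with up to 585 classes, reveal one third of the labels. This leaves a basic question about the whole approach. *How many labels does a method of this kind need when the classes are numerous?*

The question matters most below the Kesten–Stigum bound. Above that bound, classes can be detected without labels [2]. Below it, the non-backtracking spectrum has no informative outlier [3], and all efficient unsupervised methods are conjectured to fail [6].

In this range, Kanade, Mossel and Schramm [10] proved that any fixed $\alpha>0$ lets a local method succeed once $K$ is large enough. Zhang, Moore and Zdeborová [15] predicted by the cavity method that the accuracy can jump at a critical value of $\alpha$. To our knowledge, neither the jump nor the order of magnitude of the critical value has been established for this model.

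### Contribution

We obtain three results.

First, we prove that the jump exists for all large $K$, and that it goes from vanishing accuracy to the information-theoretic optimum.

Second, we locate the jump up to a factor $1+o(1)$. The lower bound applies to every local method, however large its radius.

Finally, we give an algorithm that works down to the threshold. It performs $O(\log K\log\log K)$ iterations on sparse lists. Its total cost is $O(nK^{1-\delta})$ for some $\delta>0$, which is less than the cost of writing down one dense iterate of (1.1).

### Organization of the paper

Section 2 introduces the model and states the threshold theorem. Section 3 reviews existing local approaches and gives the lower bound. Section 4 presents the algorithm, and Section 5 discusses limitations and open questions. The proofs are collected in the Appendix.

## 2. Models for multiclass segmentation with few labels

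The classes $\sigma_1,\dots,\sigma_n$ are independent and uniform in $[1:K]$. Given the classes, each pair $i,j$ is joined independently with probability
$$\frac dn\left(1-\theta+K\theta\,\mathbf 1\{\sigma_i=\sigma_j\}\right).$$
Each node is *labeled*, meaning that its class is revealed, independently with probability $\alpha$. We fix $d$ and $\theta\in(0,1)$ such that
$$d\theta^2<1<d\theta .$$
The first inequality places the model below the Kesten–Stigum bound. If $d\theta<1$, a vanishing fraction of labels is useless to every algorithm [10]. We set
$$c=d\theta,\qquad p=\frac{\log d}{\log(1/\theta)}\in(1,2),\qquad M=\frac{\log K}{\log(1/\theta)},\qquad \tau=\alpha K^{p-1}M^2 .$$
Thus $d\theta^p=1$, $\theta^{-M}=K$ and $c^M=K^{p-1}$.

We always let $n\to\infty$ first, and all remaining asymptotic notation refers to $K\to\infty$. Constants $C$ may change from line to line and do not depend on $K$.

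As in [1], accuracy is the fraction of correctly classified nodes. A *local rule* is a possibly randomized rule that classifies each node from its neighborhood of some radius $r$, including the labels in it. The radius may depend on all parameters except $n$. We denote by $\mathcal A_K(\alpha)$ the supremum, over local rules, of the limiting expected accuracy.

Local rules can be analyzed on a Galton–Watson tree with root $o$ and Poisson$(d)$ offspring. Each edge is *open* with probability $\theta$, each open cluster receives an independent uniform class, and each node is labeled with probability $\alpha$. The states of the edges are not observed. For fixed $K$ and $r$, the radius-$r$ neighborhoods of two given nodes, with their classes and labels, converge in total variation to the first $r$ generations of two independent such trees. This is the standard coupling of [10, 13].

### 2.1. A sharp threshold for the label fraction

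The following heuristic explains the equation behind our results. A label at distance $r<M$ multiplies the odds of its class by about $K\theta^r=\theta^{-(M-r)}$, so we give it the score $M-r$. Scores decrease by one along an edge and add up when two branches support the same class. A score of $M$ already gives the class a posterior probability of order one.

Write the probability that the true class has score about $sM$ as $M^{-2}c^{-sM}w(s)$. Balancing the effects above suggests
$$w(s)=\tau+\frac12\int_s^1(w*w)(u)\,\mathrm du,\qquad 0\le s\le1, \tag{2.1}$$
where $(w*w)(u)=\int_0^uw(v)w(u-v)\,\mathrm dv$.

**Proposition 2.1.** *For $\tau>0$, equation (2.1) has a bounded nonnegative solution if and only if*
$$\tau\le\tau^*:=j_0J_1(j_0)=1.2484\ldots$$

We next identify the best possible accuracy. Suppose that there are no labels, but the class of each node at depth $R$ is observed independently with probability $a$. Let $\mathcal B_{K,R}(a)$ be the best probability of guessing $\sigma_o$.

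The following rule works in this situation. At depth $R$, an observed node carries the unit mass at its class, and an unobserved node carries zero. Every other node receives from its children vectors $\pi_j$ of total masses $m_j$. If two of their supports share a class, it takes the unit mass at such a class. Otherwise it takes
$$\pi=\frac{\sum_j\theta\pi_j/(1-\theta m_j)}{1+\sum_j\theta m_j/(1-\theta m_j)} . \tag{2.2}$$
The root returns a class of largest weight.

Let $\zeta>0$ solve $1-\zeta=e^{-c\zeta}$. It is the probability that the open cluster of the root is infinite.

**Proposition 2.2.** *The limit $\mathcal A^*=\lim_{R\to\infty}\lim_{K\to\infty}\mathcal B_{K,R}(a)$ exists and is the same for all $a\in(0,1]$. The inner limit is attained by rule (2.2), and*
$$0<1-(1+c\zeta)e^{-c\zeta}\le\mathcal A^*\le\zeta .$$
*If $\alpha\to0$ as $K\to\infty$, then no algorithm on the block model, local or not, has limiting expected accuracy above $\mathcal A^*+o(1)$.*

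We can now state the main result.

**Theorem 2.3 (Sharp Label Threshold).** *There is a constant $C$ and, for every sufficiently large $K$, a number $\alpha_K\in(0,1)$ such that:*

*(i) $\mathcal A_K(\alpha)\le CK^{-(p-1)/p}$ for all $\alpha<\alpha_K$;*

*(ii) $\mathcal A_K(\alpha)\ge\mathcal A^*-o(1)$ uniformly over $\alpha>\alpha_K$;*

*(iii) $\alpha_K=(\tau^*+o(1))\,K^{1-p}M^{-2}$.*

In particular, $\mathcal A_K$ is discontinuous for each fixed large $K$. For example, $d=8$ and $\theta=1/4$ give $\alpha_K\approx2.4/(\sqrt K\log^2K)$ for large $K$. At that point the accuracy jumps from $O(K^{-1/3})$ to more than $0.47$.

## 3. Existing local approaches: belief propagation, Frank–Wolfe and the coincidence test

The optimal local rule is belief propagation. On the tree, let $X_t(k)$ be $K$ times the posterior probability that $\sigma_o=k$, given the tree and the labels at depth less than $t$. Then
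$$\mathcal A_K(\alpha)=\sup_t\frac1K\,\mathbb E\max_kX_t(k). \tag{3.1}$$

For fixed $K$ below the Kesten–Stigum bound, sufficiently weak side information is known not to be amplified. See Janson and Mossel [9] and Gu and Polyanskiy [8]. Cai, Liang and Rakhlin [4] study partially labeled models with growing $K$ and give lower bounds below one quarter of that bound. The next theorem covers the whole range below our threshold.

**Theorem 3.1 (Failure of Local Rules).** *Fix $0<\tau<\tau^*$. Then $\sup_t\mathbb EX_t(1)^p\le1+O(1/M)$, and $\mathcal A_K(\alpha)\le2K^{-(p-1)/p}$ for large $K$.*

For a single hidden community, belief propagation is a scalar recursion for a likelihood ratio, as in Montanari [11]. Here the $K$ coordinates are coupled by normalization. The proof shows that, at the required precision, normalization does not increase the scores and caps them at $M$.

The lower bound applies to the methods of [1].

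**Corollary 3.2.** *Let $K$ be large and $\alpha<\alpha_K$. Apply Frank–Wolfe or GFW to (1.1), starting from uniform rows at the unlabeled nodes and breaking ties by class index. Assume that the model parameters, an upper bound on the number of iterations, and a finite set of allowed step sizes are independent of $n$. Then the limiting expected accuracy is at most $CK^{-(p-1)/p}$, however the step sizes are selected.*

On the positive side, the method of [10] rests on a *coincidence test*, an idea that goes back to Mossel [12]. When $K$ is large, finding the same class in two different branches is strong evidence for that class. Our algorithm iterates this test, after a first stage that extracts enough evidence to start the iteration.

Three further connections should be credited.

- Adding scores and subtracting one is the recursion of Derrida and Retaux [7]. The differential form of (2.1) and its Bessel solutions occur in their study of depinning.
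- Proving optimality by showing that imperfect boundary information is as good as perfect information is the strategy of Mossel, Neeman and Sly [14].
- The related quantity $d\theta^{1/\chi}$ appears in the work of Chin, Mossel, Sohn and Wein [5] on unlabeled models with $K=n^\chi$.

## 4. Sparse methods: a certificate propagation algorithm

We describe the method on the tree. On a graph, the same updates are performed on directed edges: the message from $v$ to $u$ treats the other neighbors of $v$ as its children.

A *list rule* is a possibly randomized rule of finite depth that treats all classes symmetrically and returns a set $\mathcal L\subseteq[1:K]$ at the root. We measure it by
$$a=\mathbb P(\sigma_o\in\mathcal L),\qquad b=\mathbb P(1\in\mathcal L),\qquad W=a^pb^{1-p}.$$
The expected length of the list is $Kb$. Since $b\ge a/K$, we have $W\le K^{p-1}$. Listing only the root's own label gives $W=\tau/M^2$.

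The first stage raises $W$ above any constant. Fix $\delta\in(0,1/5]$. A *certificate* for class $k$ at $v$ is a subtree rooted at $v$ that is built by the following rules.

- **(C1)** The single node $v$, if it has label $k$, is a certificate of score $M$.
- **(C2)** A certificate of score $s+1$ at a child, joined to $v$, is a certificate of score $s$, provided $s\ge\delta M$.
- **(C3)** Certificates of scores $s_1+1$ and $s_2+1$ at two distinct children, joined to $v$, form a certificate of score $s_1+s_2$, provided $s_1,s_2\ge\delta M$ and $s_1+s_2\le(1-\delta)M$.

A certificate with $L$ leaves and score $s$ has $LM-s$ edges. Only the record $(k,L,s)$ needs to be transmitted. Let $s_L^*$ be the point of $LM+\mathbb Z$ in $[3M/5,\,3M/5+1)$.

**Lemma 4.1 (Certificates).** *Fix $\tau>\tau^*$. There are $\delta>0$ and $L^*=O(\log M)$ with the following properties for large $K$. The list of classes that have a certificate with $L^*$ leaves and score $s^*_{L^*}$ satisfies*
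$$W\ge M/2,\qquad b/a\le2K^{-3/5}.$$
*The expected number of records with at most $L^*$ leaves is at most $M^{O(1)}K^{1-p\delta}$.*

The second stage uses *coincidence steps*. A step of radius $r\ge1$ applies the current list rule at every node of depth $r$. It then lists at the root the classes that were found in the subtrees of at least two different children.

**Lemma 4.2 (Amplification).** *There are $W_0,a_0>0$, depending only on $d$ and $\theta$, such that the following holds for large $K$ and every $\alpha$. Suppose that a list rule has $W\ge W_0$ and $b/a\le\theta K^{-1/2}$. Then $O(\log M)$ coincidence steps of radius at most $M$, combined with random deletion of lists, produce a rule with*
$$\mathbb P(\mathcal L=\{\sigma_o\})=a_0,\qquad \mathbb P(\mathcal L\not\subseteq\{\sigma_o\})=O(1/K).$$
*All lists transmitted in these steps have expected length $O(\sqrt K)$.*

The complete method is given below. Its parameters depend only on $d,\theta,K$ and $\alpha$.

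**Algorithm 4.1. Certificate Propagation (CP) method**

1. Create the record $(k,1,M)$ at each node with label $k$.
2. For $\lceil L^*M\rceil$ iterations, update the records by (C1)–(C3), discarding those with more than $L^*$ leaves.
3. List the classes $k$ that have the record $(k,L^*,s^*_{L^*})$.
4. Apply the steps of Lemma 4.2.
5. Treat singleton lists as observed classes and perform $R$ iterations of rule (2.2).
6. Return a class of largest weight at each node.

**Theorem 4.3 (Accuracy and Cost of CP).** *Fix $\tau>\tau^*$ and let $R\to\infty$ sufficiently slowly with $K$. Then CP has limiting expected accuracy $\mathcal A^*-o(1)$. It uses $O(\log K\log\log K)$ iterations and $O(nK^{1-\delta})$ operations in expectation, where $\delta>0$ is given by Lemma 4.1.*

A larger label fraction is reduced to this case by ignoring labels at random.

## 5. Conclusions and Future Work

We determined the label fraction at which local multiclass segmentation becomes possible below the Kesten–Stigum bound. The transition is discontinuous. Just above it, a sparse local method is asymptotically as accurate as any algorithm, so nothing is lost by avoiding eigenvectors and projections.

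The results are asymptotic, with $n\to\infty$ before $K\to\infty$, and we have not tested CP numerically. Unequal class sizes and heavy-tailed degrees, which are present in the benchmarks of [1], are not covered. The lower bound concerns local rules, and it would be interesting to extend it to other families, such as low-degree polynomials. It is also open whether minimizing an energy like (1.1) can reach the threshold.

## Appendix A. Proof of Proposition 2.1

A bounded nonnegative solution is continuously differentiable and satisfies $w'=-\frac12w*w$, $w(1)=\tau$ and $w\ge\tau$. By Gronwall's inequality, the differential equation has at most one solution with a given value $w(0)=x^2/2$, $x>0$. That solution is
$$w(s)=xJ_1(xs)/s .$$
Indeed, the Laplace transform of this function is $F(q)=\sqrt{q^2+x^2}-q$, and $qF-x^2/2=-F^2/2$.

The function is positive on $[0,1]$ exactly when $x$ is below the first positive zero of $J_1$. Since $(xJ_1)'=xJ_0$, the values $w(1)=xJ_1(x)$ for these $x$ fill the interval $(0,j_0J_1(j_0)]$. ∎

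## Appendix B. Proof of Proposition 2.2

**The inner limit.** Fix $R$. As $K\to\infty$, distinct open clusters in the first $R$ generations have distinct classes with probability tending to one. The observation then reduces to the partition of the observed nodes into *blocks*, according to their clusters. Guessing an unobserved class succeeds with probability $o(1)$.

For a node $v$, condition on the tree and on the partition of the observed nodes below $v$. Let $\pi_v$ assign to each block the probability that it is connected to $v$, and let $m_v$ be its total mass. Then
$$\lim_K\mathcal B_{K,R}(a)=\mathbb E\max\pi_o .$$

Call $v$ a *fork* if it is connected to observed nodes through two different children. This happens exactly when the supports of two children share a block, and then $\pi_v$ is the unit mass at that block.

Given the partitions below the children, each child $j$ independently connects $v$ to a block with probability $\theta m_j$. If $v$ is not a fork, the only further information is that at most one child does so. Conditioning on this event gives (2.2).

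**Independence of $a$.** By the Markov property, $\lim_K\mathcal B_{K,R}(1)$ is nonincreasing in $R$. Let $\mathcal A^*$ be its limit.

Couple the observation rates $a$ and $1$ on the same tree. A fork at rate $a$ is a fork at rate $1$, and the total mass in (2.2) increases with each $m_j$. Hence $m_v^a\le m_v^1$.

Fix a depth $R_0$. For a node $v$ at that depth, $\mathbb Em_v^a$ is the probability that $v$ is connected to an observed descendant. It tends to $\zeta$ as $R\to\infty$ for every $a>0$, because the generations of a surviving cluster grow to infinity. Therefore $m_v^1-m_v^a\to0$ in probability, simultaneously for all nodes at depth $R_0$.

With probability tending to one, the forks at depth less than $R_0$ are also the same at both rates. They are the nodes from which infinite open paths descend through two different children.

Iterating (2.2) writes $\pi_o$ as a combination of vectors $\pi_u$ with disjoint supports. Here $u$ runs over the topmost forks at depth less than $R_0$ and the nodes at depth $R_0$ with no fork above them. The coefficients depend continuously on the masses at depth $R_0$. Thus the weights of the fork terms at the two rates differ by $o(1)$ in probability.

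The expected mass of the other terms is at most the probability that the root cluster reaches depth $R$ and has no fork at depth less than $R_0$. This tends to zero as $R\to\infty$ and then $R_0\to\infty$, since an infinite supercritical cluster almost surely branches into two infinite paths. Hence the outer limit is $\mathcal A^*$ for every $a$.

The root is a fork with limiting probability $\mathbb P(\mathrm{Poisson}(c\zeta)\ge2)$, and $\mathbb Em_o\to\zeta$. This gives the two bounds on $\mathcal A^*$.

**Arbitrary algorithms.** Reveal in addition the classes of all nodes at distance at least $R$ from a given node. With probability $1-O(\alpha d^R)$, none of the remaining nodes is labeled.

The posterior of their classes is then proportional to a product of edge and non-edge factors. As $n\to\infty$, every class has size asymptotic to $n/K$. The product of the non-edge factors at each remaining node therefore tends to $e^{-d}$, whatever its class. The posterior converges to the posterior on the tree.

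The limiting accuracy is thus at most $\mathcal B_{K,R}(1)+O(\alpha d^R)$. Let $K\to\infty$ and then $R\to\infty$. ∎

## Appendix C. Proof of Theorem 3.1

Write $\operatorname{avg}$ for the average over the $K$ coordinates. The vector $X_t$ is exchangeable, $\operatorname{avg}X_t=1$ and $X_0\equiv1$. The sequence $(X_t)$ is a martingale.

**Step 1. A recursion for measures.** Let $N$ be Poisson$(d)$ and let $Y_1,Y_2,\dots$ be independent copies of $1-\theta+\theta X_t$, independent of $N$. Put
$$\Pi_k=\prod_{j\le N}Y_j(k),\qquad Z=\operatorname{avg}_k\Pi_k\ge(1-\theta)^N,\qquad y_j=Y_j(1),\qquad \Pi=\Pi_1 .$$
Given $\sigma_o=k$, the observations in the children's subtrees have density $\Pi_k$ with respect to the product of their unconditional laws. Bayes' formula gives
$$\mathbb E(X_{t+1}(1)-x)_+=\frac\alpha K(K-x)_++(1-\alpha)\,\mathbb E(\Pi-xZ)_+ . \tag{C.1}$$

For a random variable $X\ge0$ with mean one and finite $p$-th moment, define on $(0,\infty)$
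$$h_X(x)=\mathbb E(X-x)_+-(1-x)_+\ge0,\qquad \nu_X(\mathrm dx)=p(p-1)x^{p-2}h_X(x)\,\mathrm dx .$$
For $\operatorname{Re}z=p$, Fubini's theorem gives
$$\mathbb EX^z-1=q(z)\int x^{z-p}\,\nu_X(\mathrm dx),\qquad q(z)=\frac{z(z-1)}{p(p-1)} . \tag{C.2}$$

Let $\nu_t=\nu_{X_t(1)}$. This measure is supported on $(0,K]$ and has mass $A_t=\mathbb EX_t(1)^p-1$. The martingale property gives $\nu_t\le\nu_{t+1}$.

Let $\nu_{\rm lab}$ correspond to the variable that equals $K$ with probability $1/K$ and is zero otherwise. In (C.1) we use
$$(\Pi-xZ)_+\le(\Pi-x)_++x(1-Z)_+\mathbf 1\{x\le\Pi/Z\}.$$
This yields
$$\nu_t\le\nu_{t+1}\le\alpha\nu_{\rm lab}+\nu_\Pi+e_t, \tag{C.3}$$
where $e_t$ is a positive measure on $(0,K]$ of mass at most
$$\mathcal E=\mathbb E\big[\kappa^N(1-Z)_+\min(\Pi,K)^p\big],\qquad\kappa=(1-\theta)^{-p}.$$

Let $\mu_t$ be the image of $M\nu_t$ under $x\mapsto\log_Kx$. In Steps 2–5 we consider a sequence $K\to\infty$ and depths $t=t(K)$ such that $A:=A_t=O(1/M)$. Since $h_X(x)\le x$, we have $\mu_t((-\infty,-\eta])\to0$ for every $\eta>0$. After passing to a subsequence, $\mu_t$ converges weakly to a finite measure $\mu$ on $[0,1]$.

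**Step 2. The effect of one edge.** Put $g=(1-\theta)/\theta$ and $\lambda=d\cdot\nu_{y_1}$. We have $h_{y_1}(\theta(x+g))=\theta h(x)$, where $h=h_{X_t(1)}$. Since $d\theta^p=1$, it follows that
$$\lambda\ \text{ is the image of }\ \Big(\frac x{x+g}\Big)^{2-p}\nu_t(\mathrm dx)\ \text{ under }\ x\mapsto\theta(x+g). \tag{C.4}$$
Thus $\lambda$ has mass $A-B$, where
$$B=\int\Big[1-\Big(\frac x{x+g}\Big)^{2-p}\Big]\nu_t(\mathrm dx)\ge0 .$$
We claim that
$$\mathbb E(1-X_t(1))_+\le C\sqrt B,\qquad\int\log(1+g/x)\,\nu_t(\mathrm dx)\le CB . \tag{C.5}$$

The first expectation equals $h(1)\le1$. Since $h$ is $1$-Lipschitz, it is at least $h(1)/2$ on $[1,1+h(1)/2]$. As $p<2$, this gives $B\ge h(1)^2/C$.

For $x\ge1/2$, the function $\log(1+g/x)$ is bounded by a constant times the integrand defining $B$. For $x\le1/2$, we have $h(x)\le h(1/2)\le CB$, because $h$ increases on $[0,1]$. Since $x^{p-2}\log(1+g/x)$ is integrable at zero, (C.5) follows.

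**Step 3. The normalization error.** We show that
$$\mathcal E\le C\sqrt B\;\mathbb E[y_1^p;\,y_1\ge K']+C\,\mathbb E[\min(y_1y_2,K)^p;\ y_1,y_2>2,\ y_1y_2\ge K']+O(M^{-3}), \tag{C.6}$$
where $K'=Ke^{-\sqrt M}/M$.

We have $\mathbb Ey_1^p\le2$, and $N$ has all exponential moments. The event $N>\log M$ therefore contributes $O(M^{-3})$ to $\mathcal E$. From now on, $N\le\log M$.

*Case 1: $\Pi\le Ke^{-\sqrt M}$.* Put $\Lambda=M^{3/(p-1)}$ and
$$\bar Y_j(k)=Y_j(k)\,\mathbf 1\{Y_j(k)\le\Lambda y_j\},\qquad\ell_j=\operatorname{avg}(Y_j-\bar Y_j).$$
Exchangeability and $\operatorname{avg}Y_j=1$ give
$$\mathbb E[y_j^p\ell_j]\le\Lambda^{1-p}\,\mathbb E[y_j\operatorname{avg}Y_j^p]=M^{-3}\,\mathbb Ey_j^p . \tag{C.7}$$

Condition on $N$, on the $y_j$, and on the multiset of the other entries of each $Y_j$. Those entries are then permuted uniformly, independently for each $j$. Consider
$$\bar Z=\frac1K\sum_{k\ge2}\prod_j\bar Y_j(k)\le Z .$$
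Its conditional mean lies between $1-1/K-\sum_j(\ell_j+y_j/K)$ and $2$.

The products in this sum are bounded by $\Lambda^N\Pi$. Their pairwise covariances are nonpositive, because the factors are nonnegative and are sampled without replacement. The conditional variance of $\bar Z$ is therefore at most $2\Lambda^Ne^{-\sqrt M}$.

We also have $y_j/K\le(1-\theta)^{-N}e^{-\sqrt M}$ and $\Lambda^N=e^{O(\log^2M)}$. Hence the conditional mean of $(1-Z)_+$ is at most $\sum_j\ell_j+M^{-3}$. By (C.7), Case 1 contributes $O(M^{-3})$.

*Case 2: $\Pi>Ke^{-\sqrt M}$.* Call $j$ *large* if $y_j>2$. The other factors have product at most $2^N\le M$, so the large ones have product at least $K'$.

If $y_j>2$, the corresponding value $x$ of $X_t(1)$ satisfies $y_j\le x\le y_j/\theta$. In the definition of $\nu_t$, such a value contributes a constant times $x^p$ to the interval $[x/2,x]$. In particular, $\mathbb E[y_1^p;\,y_1>2]\le CA$.

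Three or more large indices therefore contribute $O(A^3)$. Exactly two contribute the second term of (C.6). If $i$ is the only large index, we use $\Pi\le2^Ny_i$ and
$$(1-Z)_+\le\sum_{j\ne i}\operatorname{avg}\big(Y_i\,(1-Y_j)_+\big).$$
Drop the restrictions on the other indices and integrate over them. By (C.5), the right-hand side has mean at most $CN\sqrt B$ given $N$ and $Y_i$. This gives the first term of (C.6).

**Step 4. Consequences for one iteration.** From (C.6), $\mathcal E\le CA\sqrt B+O(M^{-2})$. Since $N$ is Poisson,
$$\mathbb E\Pi^z=\exp\big(d(\mathbb Ey_1^z-1)\big), \tag{C.8}$$
so $\nu_\Pi$ has mass $e^{A-B}-1$. Taking total masses in (C.3) gives
$$0\le A_{t+1}-A_t\le-B+CA\sqrt B+O(M^{-2})\le-B/2+O(M^{-2}).$$
Together with $\nu_t\le\nu_{t+1}$, this shows
$$B=O(M^{-2}),\qquad\|\mu_{t+1}-\mu_t\|_{TV}=O(1/M). \tag{C.9}$$

Consider the measures $\tilde\mu(\mathrm ds)=M\,\mathbb E[y_1^p;\ y_1>2,\ \log_Ky_1\in\mathrm ds]$. By the observation in Case 2, each of their weak limits is at most $C\mu$. With $s'=\log_KK'\to1$, estimates (C.6) and (C.9) give
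$$M^2\mathcal E\le C\tilde\mu([s',1])+C\int_{[s',2]}\min(1,K^{p(1-s)})\,(\tilde\mu*\tilde\mu)(\mathrm ds)+o(1).$$
Consequently,
$$\limsup M^2\mathcal E\le\Delta:=C\mu(\{1\})+C(\mu*\mu)(\{1\}). \tag{C.10}$$

**Step 5. The limiting inequality.** Let $0\le\psi\in C_c^\infty(\mathbb R)$, and write $\langle\psi,\nu\rangle=\int\psi(\log_Kx)\,\nu(\mathrm dx)$.

The measure $\nu_{\rm lab}$ has mass $K^{p-1}-1$, of which at most $pK^{(1-\eta)(p-1)}$ lies below $K^{1-\eta}$. Hence
$$M^2\alpha\langle\psi,\nu_{\rm lab}\rangle\to\tau\psi(1).$$

The map in (C.4) changes $\log_Kx$ by $-1/M+\log_K(1+g/x)$. By (C.5) and (C.9), the image of $M\lambda$ under $\log_K$ also converges to $\mu$. Dropping the weight in (C.4), which is at most one, we obtain
$$M^2\langle\psi,\lambda-\nu_t\rangle\le-\int\psi'\,\mathrm d\mu+o(1).$$

For the product term, put $z=p+i\xi/\log K$ and $u=\int x^{z-p}\lambda(\mathrm dx)$. By (C.2) and (C.8), the image of $M^2(\nu_\Pi-\lambda)$ under $\log_K$ has Fourier transform
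$$M^2\,\frac{e^{q(z)u}-1-q(z)u}{q(z)} .$$
This converges pointwise to $\hat\mu(\xi)^2/2$. It is bounded by $C(1+\xi^2)$, since $|u|\le A$ and $\operatorname{Re}(q(z)u)\le d(\mathbb Ey_1^p-1)\le A$. Fourier inversion and dominated convergence give
$$M^2\langle\psi,\nu_\Pi-\lambda\rangle\to\frac12\int\psi\,\mathrm d(\mu*\mu).$$

Inserting these three estimates and (C.10) in (C.3) yields
$$\int\psi'\,\mathrm d\mu\le\tau\psi(1)+\frac12\int\psi\,\mathrm d(\mu*\mu)+\Delta\|\psi\|_\infty .$$

Let $s\in[0,1]$, and let $\varphi$ be a smooth probability density supported in $(s-\eta,s+\eta)$. Choose $\psi$ equal to the primitive of $\varphi$ up to $1+\eta$, and decreasing to zero on $[1+\eta,1+2\eta]$. Then
$$\int\varphi\,\mathrm d\mu\le\tau+\tfrac12(\mu*\mu)([s-\eta,1+2\eta])+\Delta .$$
The right-hand side is bounded independently of $\varphi$, so $\mu$ has a bounded density $w$. Hence $\Delta=0$, and letting $\eta\to0$ gives
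$$w(s)\le\tau+\frac12\int_s^1w*w\qquad\text{for almost every }s\in[0,1]. \tag{C.11}$$

**Step 6. The mass stays bounded at all depths.** Choose $\bar\tau\in(\tau,\tau^*)$, and let $\bar w$ be a bounded nonnegative solution of (2.1) for $\bar\tau$. Let $\mathcal D$ be the compact set of measures on $[0,1]$ with density between $0$ and $\bar w$. Distances between measures are taken in the bounded Lipschitz metric.

We claim that there is $\rho>0$ such that every solution of (C.11) within distance $\rho$ of $\mathcal D$ belongs to $\mathcal D$. Otherwise, some solutions $w_m\notin\mathcal D$ converge weakly to a density $w\le\bar w$. Since $w*w$ has no atoms, $\int_s^1w_m*w_m\to\int_s^1w*w$ uniformly in $s$. Then (C.11) gives $w_m\le\bar w-(\bar\tau-\tau)+o(1)$, a contradiction.

Suppose that, for arbitrarily large $K$, some $\mu_t$ has distance more than $\rho$ from $\mathcal D$. Since $\mu_0=0\in\mathcal D$, we can take the first $t$ with $\operatorname{dist}(\mu_{t+1},\mathcal D)>\rho$.

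The mass of $\mu_t$ is at most $\int\bar w+\rho$, so Steps 2–5 apply. By (C.9), a subsequential limit of $\mu_t$ has distance exactly $\rho$ from $\mathcal D$. It also satisfies (C.11), which contradicts the claim.

Thus $\sup_tA_t=O(1/M)$. Finally,
$$\mathbb E\max_kX_t(k)\le(K\,\mathbb EX_t(1)^p)^{1/p}\le2K^{1/p},$$
and (3.1) completes the proof. ∎

## Appendix D. Proof of Lemma 4.1

**Step 1. Counting open certificates.** Call a certificate *open* if all its edges are open. Its class is then the class of its root. The open cluster of $o$ is a Poisson$(c)$ tree, and $\alpha c^M=\tau/M^2$. The expected number of open certificates at $o$ with $L$ leaves and score $s$ is therefore
$$\Omega_L(s)\,c^{-s},\qquad \Omega_L(s)=(\tau/M^2)^L\,n_L(s).$$
Here $s\in(LM+\mathbb Z)\cap[\delta M,M]$ and $n_1(s)=1$. For $L\ge2$, decomposing at the topmost branching node gives
$$n_L(s)=\frac12\sum_{L_1+L_2=L}\ \sum_{s_1,s_2}n_{L_1}(s_1+1)\,n_{L_2}(s_2+1). \tag{D.1}$$
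The inner sum runs over $s_i\in L_iM+\mathbb Z$ with $s_i\ge\delta M$ and $s\le s_1+s_2\le(1-\delta)M$.

Each $n_L$ is nonincreasing. The inner sum has at most $M^2$ terms, so comparison with the Catalan recursion gives
$$\Omega_L(s)\le(4\tau)^L . \tag{D.2}$$

**Step 2. Growth of the count.** Define functions on $[0,1]$ by
$$\omega_1=1,\qquad\omega_L(s)=\frac12\sum_{L_1+L_2=L}\int_s^1\omega_{L_1}*\omega_{L_2}.$$
Take $\tau'\in(\tau^*,\tau)$. The nonincreasing function $w=\sum_L(\tau')^L\omega_L$ solves (2.1) for $\tau'$, with values in $[\tau',\infty]$.

Suppose that $w(3/5)<\infty$. Since
$$\int_{3/5}^1w*w\ge\frac25\tau'\int_0^{3/5}w,$$
the function $w$ is integrable. By (2.1) it is then bounded, which contradicts Proposition 2.1. Hence $w(3/5)=\infty$, and so $\sup_L\tau^L\omega_L(3/5)=\infty$. Fix $L_0$ with $\tau^{L_0}\omega_{L_0}(3/5)>600$.

For fixed $L$ and $\delta$, the sums (D.1) are Riemann sums. By induction, $M^{2-2L}n_L(s)-\omega_L^\delta(s/M)\to0$ uniformly in $s$. Here $\omega_L^\delta$ is defined like $\omega_L$, with both arguments in the convolution at least $\delta$ and their sum at most $1-\delta$. Monotone convergence gives $\omega_L^\delta\uparrow\omega_L$ as $\delta\downarrow0$.

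Put $v_L=M^2\Omega_L(s_L^*)$. We can thus fix $\delta\le1/5$ such that $v_{L_0}\ge600$ for large $K$.

In the formula for $n_{2L}(s_{2L}^*)$, keep only the terms with $L_1=L_2=L$ and $s_1,s_2\in[0.3M+1,\,0.4M]$. Monotonicity of $n_L$ gives $v_{2L}\ge v_L^2/300$, and therefore
$$v_{2^iL_0}\ge300\cdot2^{2^i}.$$
Choose $i$ with $3\log_2M\le2^i<6\log_2M$, and set
$$L^*=2^iL_0,\qquad s^*=s^*_{L^*},\qquad\Omega=\Omega_{L^*}(s^*).$$
Then $\Omega\ge M$. From now on, all certificates have at most $L^*$ leaves, so (D.2) gives $\Omega_L(s)\le M^{O(1)}$.

**Step 3. The true class.** By Step 1, the probability $u$ that the root has an open certificate is at most $M^{O(1)}K^{-(p-1)\delta}$.

Call an open certificate *isolated* if no node in it has a child outside it that is joined by an open edge and carries an open certificate. There is at most one isolated certificate at $o$. Indeed, given two distinct certificates, one contains a node $v$ that is missing from the other while its parent is not. The part below $v$ then shows that the other is not isolated.

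By the Mecke formula, the additional open children of the nodes of a given certificate form independent Poisson$(c)$ families with independent subtrees. The certificate has at most $L^*M$ nodes, so it is isolated with probability at least $1-cL^*Mu=1-o(1)$. Counting isolated certificates gives
$$a\ge(1-o(1))\,\Omega\,c^{-s^*}. \tag{D.3}$$

**Step 4. A fixed class.** Fix a subtree that has the shape of a certificate with $L$ leaves and score $s$. Let $P$ be $K^L$ times the probability that all its leaves have class $1$. Let $Q$ be the same quantity conditional on its root having class $1$. With $\gamma=1+6K^{-\delta}$, we claim that
$$P\le\gamma^{L-1},\qquad Q\le\gamma^{L-1}(1+\theta^{-s}). \tag{D.4}$$

For a single node, $P=1$ and $Q=K=\theta^{-M}$. Adding an edge above the root leaves $P$ unchanged, replaces $Q$ by $\theta Q+(1-\theta)P$, and lowers $s$ by one. This preserves (D.4).

Rule (C3) joins two subtrees, each already extended by one edge, at their common root. Since $\theta^{s_i}\le K^{-\delta}$,
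$$Q=Q_1Q_2\le\gamma^{L-2}(1+K^{-\delta})^2\,\theta^{-s}.$$
Given any particular root class other than $1$, the quantity for subtree $i$ is at most $P_iK/(K-1)$, by symmetry. Using $\theta^{-s}\le K^{1-\delta}$, we get
$$P\le\frac QK+\frac K{K-1}P_1P_2\le\gamma^{L-2}\Big(4K^{-\delta}+1+\frac2K\Big)\le\gamma^{L-1}.$$
This proves (D.4).

The same subtree is open with probability $\theta^{LM-s}=K^{-L}\theta^{-s}$. Which nodes are labeled is independent of both events, and $\gamma^{L^*}\to1$. The expected number of certificates for class $1$ with parameters $L,s$ is therefore at most
$$(1+o(1))\,\theta^s\,\Omega_L(s)\,c^{-s}=(1+o(1))\,\Omega_L(s)\,d^{-s}.$$

Summing over the classes, over $L\le L^*$ and over $s\ge\delta M$ gives the bound on the number of records. We also obtain $b\le(1+o(1))\Omega d^{-s^*}$. Together with (D.3) and $c^p=d^{p-1}$, this gives
$$W\ge(1-o(1))\,\Omega,\qquad b/a\le(1+o(1))\,\theta^{s^*}.$$
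The lemma follows. ∎

## Appendix E. Proof of Lemma 4.2

We first analyze one step of radius $r$. Put
$$x=ac^r,\qquad y=(b/a)\,\theta^{-r},$$
so that $x=Wy^{p-1}$ and $xy=d^rb$. We claim that, if $x\le1$, the new rule satisfies
$$a'\ge x^2/C_1,\qquad b'\le a'/K+(xy)^2 \tag{E.1}$$
for a constant $C_1\ge1$.

For an open child of the root, count the nodes $r-1$ generations below it, in its open cluster, that list their own class. This count has mean $x/c$. Its second moment is at most $x/c+Cx^2$, because generation $m$ of a Poisson$(c)$ tree has second moment $O(c^{2m})$.

The count is thus positive with probability at least $x/C$. The number of open children with a positive count is Poisson with mean at least $x/C$, which proves the first bound.

Given a root class other than $1$, a node at depth $r$ lists class $1$ with probability at most $bK/(K-1)$. The expected number of pairs of such nodes in different branches is at most $\frac12(d^rbK/(K-1))^2\le(d^rb)^2$. This proves the second bound, without using $x\le1$.

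We now iterate. Deleting lists at random multiplies $a$, $b$ and $W$ by a common factor. We may therefore assume initially that $a\le1/c$ and $W\ge W_0/c$.

Take the largest $r$ such that $x\le1$ and $y\le K^{-1/2}$. The hypotheses and $b/a\ge1/K$ give $1\le r\le M/2$. The transmitted lists have expected length at most $Kd^rb=Kxy\le\sqrt K$. By (E.1),
$$b'/a'\le(1+C_1)/K .$$

If $a'\ge a_1:=1/(C_1c^2)$, we stop. Otherwise $x<1/c$, so maximality of $r$ forces $y>\theta K^{-1/2}$. Then
$$W'=a'\Big(\frac{a'}{b'}\Big)^{p-1}\ge\frac{W^2y^{2(p-1)}}{C_1}\Big(\frac K{1+C_1}\Big)^{p-1}\ge\frac{W^2}{C_2},$$
and the new rule again has $a'\le1/c$ and $b'/a'\le\theta K^{-1/2}$.

Take $W_0=2cC_2$. The ratio $W/C_2$ starts at $2$ or more and is at least squared in each round that does not stop. Since $W\le K^{p-1}$, we stop after $O(\log M)$ rounds, with $a\ge a_1$ and $b=O(1/K)$.

One more step, of radius $1$, lists the true class with probability at least $\mathbb P(\mathrm{Poisson}(ca_1)\ge2)=:2a_0$. The expected number of wrong classes is at most $K(db)^2=O(1/K)$. A final random deletion makes $\mathbb P(\mathcal L=\{\sigma_o\})$ equal to $a_0$. ∎

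## Appendix F. Proof of Theorem 4.3

For large $K$, the rule of Lemma 4.1 satisfies the hypotheses of Lemma 4.2. Apply the resulting rule at all nodes of a fixed depth $R$. These nodes have disjoint subtrees, so their lists are independent given their classes.

By symmetry, the lists can be coupled with independent observations of these classes at rate $a_0$, with error probability $O(d^R/K)$. Proposition 2.2 then gives accuracy $\mathcal A^*-o(1)$, provided $R\to\infty$ slowly enough. We also require $d^R\le M$.

Steps 2 and 4 of the algorithm each take $O(M\log M)$ iterations, and Step 5 takes $R$.

In each iteration, a node sorts its incoming records by class and combines only records of the same class. Its work is at most $M^{O(1)}$ times a polynomial in its degree, times one plus the number of incoming records. Message lengths are bounded independently of $n$ and degrees have bounded moments, so the expected work per node converges to its value on the tree.

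On the tree, the degree of the root is independent of the individual incoming messages. By Lemmas 4.1 and 4.2, the total expected work per node is at most
$$M^{O(1)}\big(K^{1-p\delta}+\sqrt K+d^R\big)=O(K^{1-\delta}),$$
since $p>1$ and $\delta\le1/5$. ∎

## Appendix G. Proof of Theorem 2.3

Let $C=\max(2,W_0^{1/p})$, and suppose that $\mathcal A_K(\alpha)>CK^{-(p-1)/p}$. By (3.1), the most likely class at some finite depth, with ties broken uniformly, defines a list rule with
$$a>CK^{-(p-1)/p},\qquad b=1/K .$$
Then $W=a^pK^{p-1}\ge W_0$. Since $p<2$, we also have $b/a\le K^{-1/p}\le\theta K^{-1/2}$ for large $K$.

Lemma 4.2 and the accuracy argument of Appendix F now give $\mathcal A_K(\alpha)\ge\mathcal A^*-o(1)$, with an error that does not depend on $\alpha$.

The function $\mathcal A_K$ is nondecreasing, because labels can be ignored. Hence (i) and (ii) hold with
$$\alpha_K=\sup\{\alpha:\ \mathcal A_K(\alpha)\le CK^{-(p-1)/p}\}.$$
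Theorem 3.1 gives $\liminf\alpha_KK^{p-1}M^2\ge\tau^*$. Since $\mathcal A^*>0$, Theorem 4.3 gives $\limsup\alpha_KK^{p-1}M^2\le\tau^*$. This proves (iii). ∎

## Appendix H. Proof of Corollary 3.2

A row of $\nabla E(U)$ depends only on the label of its node and on the rows and degrees of that node and its neighbors. Both linear minimization oracles of [1] act row by row. Each prescribed sequence of step sizes therefore defines a local rule.

The neighborhoods of two given nodes are asymptotically independent, so the accuracy of each such rule converges in probability to a constant that is at most $\mathcal A_K(\alpha)$. There are finitely many sequences, so the same bound holds for the best of them. Theorem 2.3(i) completes the proof. ∎
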